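# An Empirical Bernstein Law of the Iterated Logarithm from a Single Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the uniform empirical Bernstein inequality on which Balsubramani and Ramdas built their sequential nonparametric tests. The proof has three features: (a) it follows one elementary function of the random walk and its sum of squares, with no epochs, union bound, mixture or parameter to optimize; (b) its only real computation is Jensen's inequality for three points; and (c) it gives the full theorem with an explicit constant, for all martingales with increments bounded by one. The same argument works in Hilbert space and, after retuning, approaches the classical constant $\sqrt2$. We also recover the accompanying stopping time bound from Wald's identity.

## 1 Introduction

A sequential test inspects its statistic after every observation, so it needs a threshold that the statistic is unlikely ever to cross under the null hypothesis. Suppose the statistic is a random walk $T_n=h_1+\dots+h_n$ with bounded mean-zero steps. The law of the iterated logarithm (LIL) says that the threshold must grow at least like $\sqrt{V_n\ln\ln V_n}$, where $V_n$ is the variance of $T_n$. In a nonparametric problem $V_n$ is unknown, and one would like to use the observed quantity $\widehat V_n=h_1^2+\dots+h_n^2$ instead.

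The main theorem of Balsubramani and Ramdas [2, Theorem 5] says that this is legitimate at all finite times simultaneously. Their proof starts from the finite-time LIL of [1] and applies it twice, to the steps and to their centered squares. It then inverts an inequality containing an iterated logarithm.

Later proofs [7, 16] avoid the detour through $V_n$. They construct a family of exponential supermartingales, each effective at one scale of $\widehat V_n$, and combine them by a weighted union bound or a mixture. Most of their work goes into choosing the weights and extracting an explicit threshold from the combination.

We show that the family can be dispensed with. Put $W_n=c+\widehat V_n$ for a suitable offset $c$, and consider

$$
M_n=\frac{\exp\left(T_n^2/(8W_n)\right)}{(\ln W_n)^2}+\frac1{\ln W_n}. \tag{1}
$$

For a failure probability $\xi$, this process has the following properties:

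(A) It is positive and starts below $1$.

(B) It is at least $1/\xi$ whenever $|T_n|$ reaches $\sqrt{8W_n(2\ln\ln W_n+\ln(1/\xi))}$.

(C) It is a supermartingale up to the first time this happens.

Together these bound the crossing probability by $\xi$. Properties (A) and (B) can be read off the formula, and (C) follows from convexity of the exponential. The shape of (1) comes from Petrovsky's barrier for the heat equation [18]. Our contribution is the short verification that it works in discrete time, with the observed sum of squares as the clock.

Section 2 explains the potential for coin flips. Section 3 states the general inequality and applies it to two-sample testing. Extensions are in Section 4, and earlier work is discussed in Section 5. The appendices contain the proofs; the main inequality needs only Appendices A and B.

## 2 Tracking a Fair Coin

This section is motivation, and nothing later depends on it. Let $S_n$ be a sum of $n$ fair $\pm1$ flips, so that $W_n=c+n$, and put $G_n=\exp(S_n^2/(8W_n))$.

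**Drift.** Each flip spreads out the walk, which raises $G_n$ on average. It also advances the clock $W_n$, which lowers $G_n$. When $S_n^2/W_n$ is large, the clock wins. When $S_n^2/W_n$ is bounded, so is $G_n$, and the net drift is $O(1/W_n)$. Lemma 1 below treats both regimes at once: as long as $|S_n|\le 2W_n$, the drift is at most $\ln W_{n+1}-\ln W_n$.

**Discounting.** These allowances have an infinite sum. If we divide $G_n$ by $(\ln W_n)^2$, however, all the drift still to come after time $n$ is at most

$$
\int_{\ln W_n}^\infty \frac{d\ell}{\ell^2}=\frac1{\ln W_n}.
$$

Adding this reserve to the discounted process gives (1). The iterated logarithm appears on taking logarithms in $G_n<(\ln W_n)^2/\xi$.

## 3 Two-Sample Mean Testing

In the setting of [2], we observe two independent i.i.d. streams $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ in $\mathbb R^d$, with norms at most $1/2$. With $\delta=\mathbb EX_1-\mathbb EY_1$, the problem is to test $H_0:\delta=0$ against $H_1:\delta\ne0$. The increments

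$$
h_i=(X_{2i-1}-Y_{2i-1})^\top(X_{2i}-Y_{2i})
$$

are i.i.d., lie in $[-1,1]$, and have mean $\|\delta\|^2$. Throughout, we write

$$
T_n=\sum_{i=1}^n h_i,\qquad \widehat V_n=\sum_{i=1}^n h_i^2,\qquad [\ln\ln]_+(x)=\ln\ln\max(x,e^e).
$$

The test rejects at the first $n\ge1$ with $T_n>q_n$, and otherwise stops at a horizon $N$.

### 3.1 A Uniform Empirical Bernstein Bound

We begin with a deterministic fact about one step, from position $x$ and clock $v$ to position $x+h$ and clock $v+h^2$.

**Lemma 1.** *Let $x,h\in\mathbb R$ and $v>0$, and put $v'=v+h^2$ and $w=xh/(4v)$. If $w\ge-1/2$, then*

$$
\exp\left(\frac{(x+h)^2}{8v'}\right)\le(1+w)\exp\left(\frac{x^2}{8v}\right)+\ln v'-\ln v .
$$

Since $w$ is linear in $h$, it disappears on averaging over a mean-zero step. This gives property (C), and with it the main result.

**Theorem 2 (Uniform Empirical Bernstein Inequality).** *Let $(h_n)$ be adapted to a filtration $(\mathcal F_n)$, with $|h_n|\le1$ and $\mathbb E[h_n\mid\mathcal F_{n-1}]=0$. Fix $\xi\in(0,1)$ and $c\ge\max\{12,\,3\ln(1/\xi)\}$, and put $W_n=c+\widehat V_n$. With probability at least $1-\xi$, every $n\ge0$ satisfies*

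$$
|T_n|<\sqrt{8W_n\left(2\ln\ln W_n+\ln\frac1\xi\right)}. \tag{2}
$$

The theorem of Balsubramani and Ramdas, which is stated with an unspecified absolute constant $C_3$, follows with $C_3=8$.

**Corollary 3 ([2, Theorem 5]).** *Let $(h_n)$ be as in Theorem 2 and let $\xi>0$. Put*

$$
C_0(\xi)=3(e-2)e^2+2\left(1+\sqrt{1/3}\right)\ln\frac8\xi,\qquad \widehat V_n^*=8\left(\widehat V_n+C_0(\xi)\right).
$$

*With probability at least $1-\xi$, every $n$ satisfies*

$$
|T_n|<C_0(\xi)+\sqrt{2\widehat V_n^*\left([\ln\ln]_+\widehat V_n^*+\ln\frac4\xi\right)}.
$$

Indeed, only $\xi<1$ needs proof, and then $C_0(\xi)>15+3\ln(1/\xi)$. We may therefore take $c=C_0(\xi)$, so that $\widehat V_n^*=8W_n$. The square root alone is now larger than the right side of (2).

In particular, taking $q_n$ to be the right side of (2) with $\xi=\alpha$ gives a test whose type I error is at most $\alpha$, whatever the horizon.

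### 3.2 Stopping Time of the Sequential Test

Under $H_1$, write $\mu=\mathbb Eh_1=\|\delta\|^2>0$ and $\sigma^2=\operatorname{var}(h_1)$, and let $\tau\le N$ be the time at which the test stops. No tail estimate is needed to bound its mean. Following the classical treatment of tests of power one [4, 19], we use only Wald's identity and concavity.

**Theorem 4.** *Suppose $q_n\le b+\sqrt{\widehat V_n\,\Lambda(\widehat V_n)}$ for all $n$, where $b\ge0$ and $\Lambda:[0,\infty)\to[1,\infty)$ is nondecreasing and concave. Then $m=\mathbb E_{H_1}[\tau]$ satisfies*

$$
m\le\frac{2b}\mu+4\left(1+\frac{\sigma^2}{\mu^2}\right)\Lambda(m). \tag{3}
$$

**The original threshold.** The threshold in [2, Eq. (7)], with proportionality constant $C$, is covered by

$$
b=C\ln\frac1\alpha,\qquad \Lambda(v)=1+2C^2\left(\ln\ln(e^e+v)+\ln\frac1\alpha\right).
$$

Theorem 6 of [2] says that $m$ is proportional to the oracle batch sample size. That size is taken there to be $n^*\asymp(z_\alpha+z_\beta)^2\sigma^2/\mu^2$, where $z_\alpha,z_\beta$ are upper Gaussian quantiles. The statement is made after dropping the additive term of the threshold and treating iterated logarithms as constants.

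Under the same conventions, (3) gives $m=O(n^*+\ln(1/\alpha))$ for $\alpha,\beta\le1/4$, since $z_\alpha^2\asymp\ln(1/\alpha)$. The term $\ln(1/\alpha)$ is a minimum sample size: because $T_n\le(n\widehat V_n)^{1/2}$, the test needs that order of steps to reject at all.

Inequality (3) also displays the factors that these conventions suppress. We do not claim that the iterated logarithm can be removed. For open-ended tests it is unavoidable even for a coin [6].

**The threshold of Theorem 2.** Put $L(v)=2\ln\ln v+\ln(1/\alpha)$. By (5) in Appendix B, $8cL(W_n)\le4c^2+4c\widehat V_n$. Hence Theorem 4 applies with $b=2c$ and $\Lambda(v)=4c+8L(c+v)$.

For either threshold, $\Lambda(m)$ grows like $\ln\ln m$. Thus (3) bounds $m$ independently of $N$, and the open-ended test has power one.

### 3.3 Discussion

The shortest earlier route to Corollary 3 that we know is the stitching argument of [7], stripped of its generality. It has four steps:

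1. Show that $\exp(\lambda T_n-\lambda^2\widehat V_n)$ is a supermartingale for each $|\lambda|\le1/2$, and apply Ville's inequality.
2. Choose a geometric grid of values of $\lambda$, of both signs, and distribute the failure probability over it.
3. For each value of $\widehat V_n$, find a grid point near the best $\lambda$, allowing for the possibility that the best $\lambda$ is not admissible.
4. Bound the rounding loss and the index of that grid point in terms of $\widehat V_n$.

Mixture proofs replace steps 2–4 by the choice of a mixing measure, a lower bound for an integral near its peak, and an inversion.

Our proof uses the two ingredients of step 1, namely the inequality $e^{w-w^2}\le1+w$ and a stopping argument. In place of steps 2–4 it has one algebraic identity, a telescoping term, and a check that $w\ge-1/2$. Both tails are handled together, and the threshold is obtained by taking a logarithm.

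The constants in (2) were chosen to keep the algebra short. The tuned boundaries of [7, 17] are preferable when numerical width matters.

## 4 Further Extensions

**Vector-Valued Increments.** Theorem 2 holds with the same constants for martingale differences in a separable real Hilbert space, with $\|h_n\|\le1$, $\widehat V_n=\sum_{i\le n}\|h_i\|^2$, and $\|T_n\|$ in place of $|T_n|$.

To see this, read squares of vectors as squared norms and put $w=\langle x,h\rangle/(4v)$. By Cauchy–Schwarz, the equality $(1-\rho)w^2=\rho y/2$ in Appendix A becomes $(1-\rho)w^2\le\rho y/2$. So (4) holds with "$\le$", which is the direction needed. The rest of Appendices A and B is unchanged.

**The Classical Constant.** The numbers $8$ and $2$ in (1) can be lowered towards $2$ and $1$, at the price of a larger offset.

**Proposition 5.** *Let $(h_n)$ be as in Theorem 2. Fix $a,\xi\in(0,1)$ and $\varepsilon>0$, and put*

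$$
K=(1-a)\exp\left(\frac{a^2}{2(1-a)}\right),\qquad L_\varepsilon(v)=(1+\varepsilon)\ln\ln v+\ln\frac{1+K/\varepsilon}{\xi}.
$$

*Choose $c\ge e$ so large that $2a^2L_\varepsilon(v)\le(1-a)^2v$ for all $v\ge c$, and put $W_n=c+\widehat V_n$. With probability at least $1-\xi$, every $n$ satisfies $|T_n|<a^{-1}\sqrt{2W_nL_\varepsilon(W_n)}$.*

The leading constant $\sqrt{2(1+\varepsilon)}/a$ can be brought arbitrarily close to $\sqrt2$. By the classical LIL, no constant below $\sqrt2$ is possible.

## 5 Related Work

**Epochs and mixtures.** Nonasymptotic iterated logarithm bounds go back to Darling and Robbins [4]; see also [19]. The bound of Balsubramani [1] used in [2] is proved with a mixture.

Howard, Ramdas, McAuliffe and Sekhon [7] obtain sharper and more general empirical Bernstein bounds by stitching linear boundaries, starting from an inequality of Fan, Grama and Liu [5]. Koolen [10] gives a brief martingale proof for sub-Gaussian steps. Orabona [16] gives a direct proof for bounded martingale differences with $\widehat V_n$ as the clock, using a mixture of betting strategies, a change of measure, and the inversion of a rate function.

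The conclusions of Section 4 also have precedents: see [7, 17] for the classical constant and [9, 14] for vector-valued increments. What we add to this literature is the proof.

**Potential-based methods.** Barriers of the form $f(t)e^{kx^2/t}+g(t)$, with $f$ and $g$ multiples of negative powers of a logarithm, come from Petrovsky's study of the heat equation [18]. A modern instance is written out in [20, Section 5]. They are verified by differentiation, which does not by itself handle jumps or a random clock.

In online learning, Luo and Schapire [13] show that the potential $\exp([R]_+^2/(3C))$, averaged over experts, grows only logarithmically. Their clock $C$ sums the absolute values of the increments, and they note the difficulty of obtaining a sum of squares for their algorithm. Lemma 1 is a sum-of-squares counterpart of their estimate, on the range $w\ge-1/2$.

Closed-form second-order potentials appear in Mhammedi and Koolen [15] and Janz [8]. These carry a logarithmic penalty, and [8] reaches the iterated logarithm through a further mixture. The scalar inequality $e^{w-w^2}\le1+w$ is the one behind the Prod algorithm [3].

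**The closest argument.** Koolen, Pérez-Ortiz and Lardy [12], building on an improper mixture from [11], treat sub-Gaussian walks with a supermartingale of the form

$$
I\left(S_n/\sqrt{n+1}\right)-\ln(n+1)/\sqrt{2\pi}.
$$

Here $I$ is an integral involving the error function. They extend Ville's inequality to supermartingales with a receding lower bound, and then invert $I$.

The plan of Section 2, which allows logarithmic drift and then discounts it, is already present in their work. Our division by $(\ln W_n)^2$ corresponds to their quadratic threshold. Lemma 1 lets us carry out that plan with a plain exponential and the empirical clock, with no integral to evaluate or invert.

## 6 Conclusion

We have proved the uniform empirical Bernstein inequality of [2] by stopping one explicit supermartingale. The empirical variance enters through an exact identity for a single step, so it never has to be compared with the true variance. The iterated logarithm comes from the discount that makes the remaining drift summable. Together with Wald's identity, this gives an elementary account of both the type I error and the expected stopping time of the sequential test.

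## A Proof of Lemma 1

Put $y=x^2/(8v)$ and $\rho=h^2/v'$, so that $1-\rho=v/v'$. Expanding the square gives $(x+h)^2/(8v')=(1-\rho)(y+w)+\rho/8$. Since $(1-\rho)w^2=\rho y/2$, this is a convex combination of three numbers:

$$
\frac{(x+h)^2}{8v'}=(1-\rho)\,(y+w-w^2)+\frac\rho2\cdot y+\frac\rho2\cdot\frac14 . \tag{4}
$$

For $w\ge-1/2$ we have $e^{w-w^2}\le1+w$, because $\ln(1+w)-w+w^2$ has derivative $w(1+2w)/(1+w)$ and so is minimized at $0$. Jensen's inequality therefore gives

$$
\exp\left(\frac{(x+h)^2}{8v'}\right)\le(1-\rho)(1+w)e^y+\frac\rho2e^y+\frac\rho2e^{1/4}\le(1+w)e^y+\rho,
$$

where the last step uses $1/2\le1+w$ and $e^{1/4}\le2$. Finally, $\rho=1-v/v'\le\ln(v'/v)$. ∎

## B Proof of Theorem 2

Write $\ell_n=\ln W_n$, $G_n=\exp(T_n^2/(8W_n))$ and $M_n=G_n/\ell_n^2+1/\ell_n$. Let $\nu\le\infty$ be the first $n$ at which (2) fails. Then $M_0<1$ because $\ell_0>2$, and $M_\nu\ge1/\xi$ whenever $\nu<\infty$.

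For $v\ge12$ we have $\ln\ln v\le v/12$: this holds at $v=12<e^e$, and the left side has the smaller derivative. Hence

$$
2\ln\ln W_n+\ln\frac1\xi\le\frac{W_n}6+\frac{W_n}3=\frac{W_n}2 . \tag{5}
$$

On the event $\{n<\nu\}$, (2) and (5) give $|T_n|<2W_n$, so $w=T_nh_{n+1}/(4W_n)\ge-1/2$. Lemma 1 then yields

$$
G_{n+1}\le(1+w)G_n+(\ell_{n+1}-\ell_n).
$$

Both terms on the right are nonnegative, and $\ell_{n+1}\ge\ell_n$. So on this event

$$
M_{n+1}\le\frac{(1+w)G_n}{\ell_n^2}+\frac{\ell_{n+1}-\ell_n}{\ell_n\ell_{n+1}}+\frac1{\ell_{n+1}}
=M_n+\frac{G_nT_n}{4W_n\ell_n^2}\,h_{n+1}.
$$

The event $\{n<\nu\}$ belongs to $\mathcal F_n$, and the coefficient of $h_{n+1}$ is $\mathcal F_n$-measurable and bounded for each $n$. Taking expectations shows that $\mathbb E[M_{n\wedge\nu}]$ is nonincreasing in $n$. Therefore

$$
P(\nu\le n)\le\xi\,\mathbb E[M_{n\wedge\nu}]\le\xi M_0\le\xi,
$$

and letting $n\to\infty$ completes the proof. ∎

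## C Proof of Theorem 4

The function $g(v)=\sqrt{v\Lambda(v)}$ is nondecreasing. It is also concave, being the geometric mean of two nonnegative concave functions.

The test has not rejected at time $\tau-1$, so $T_{\tau-1}\le b+g(\widehat V_\tau)$; when $\tau=1$ this holds because $T_0=0$. Also $h_\tau\le\widehat V_\tau^{1/2}\le g(\widehat V_\tau)$. Adding the two bounds,

$$
T_\tau\le b+2g(\widehat V_\tau).
$$

Put $s=\mathbb Eh_1^2=\mu^2+\sigma^2\le1$. Since $\tau\le N$ and $h_i$ is independent of the event $\{\tau\ge i\}$, we have Wald's identities $\mathbb ET_\tau=\mu m$ and $\mathbb E\widehat V_\tau=sm$. By Jensen's inequality, the monotonicity of $\Lambda$, and the arithmetic–geometric mean inequality,

$$
\mu m\le b+2g(sm)\le b+2\sqrt{sm\,\Lambda(m)}\le b+\frac{\mu m}2+\frac{2s\Lambda(m)}\mu .
$$

Rearranging gives (3). ∎

## D Proof of Proposition 5

Keep $v'$ and $\rho$ from Appendix A, and now put $y=a^2x^2/(2v)$ and $w=a^2xh/v$. Since $(1-\rho)w^2/(2a)=a\rho y$, the identity (4) becomes

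$$
\frac{a^2(x+h)^2}{2v'}=(1-\rho)\left(y+w-\frac{w^2}{2a}\right)+a\rho\cdot y+(1-a)\rho\cdot\frac{a^2}{2(1-a)} .
$$

Suppose $1+w\ge a$. On this range $\ln(1+w)-w+w^2/(2a)$ has derivative $w\left(\frac1a-\frac1{1+w}\right)$, so it is minimized at $0$. Thus $e^{w-w^2/(2a)}\le1+w$, and Jensen's inequality gives

$$
\exp\left(\frac{a^2(x+h)^2}{2v'}\right)\le(1-\rho)(1+w)e^y+a\rho e^y+K\rho\le(1+w)e^y+K\ln\frac{v'}v. \tag{6}
$$

Define

$$
\ell_n=\ln W_n,\qquad G_n=\exp\left(\frac{a^2T_n^2}{2W_n}\right),\qquad M_n=\frac{G_n}{\ell_n^{1+\varepsilon}}+\frac K{\varepsilon\,\ell_n^{\varepsilon}},
$$

and let $\nu$ be the first time the asserted bound fails. Then $M_0\le1+K/\varepsilon$, while $M_\nu\ge(1+K/\varepsilon)/\xi$ whenever $\nu<\infty$.

On $\{n<\nu\}$, the choice of $c$ shows that $w=a^2T_nh_{n+1}/W_n$ satisfies

$$
|w|\le a\sqrt{2L_\varepsilon(W_n)/W_n}\le1-a,
$$

so (6) applies. Moreover,

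$$
\frac{\ell_{n+1}-\ell_n}{\ell_{n+1}^{1+\varepsilon}}\le\int_{\ell_n}^{\ell_{n+1}}\frac{dt}{t^{1+\varepsilon}}=\frac{\ell_n^{-\varepsilon}-\ell_{n+1}^{-\varepsilon}}{\varepsilon}.
$$

Together these give $M_{n+1}\le M_n+wG_n/\ell_n^{1+\varepsilon}$ on $\{n<\nu\}$. The last term has conditional mean zero given $\mathcal F_n$. As in Appendix B, $\mathbb E[M_{n\wedge\nu}]\le M_0$ for every $n$, and hence $P(\nu<\infty)\le\xi$. ∎
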